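\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\bt}{{\bf t}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Minimax tests of additivity for nonparametric regression in random design with long-memory Gaussian errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small a departure from additivity can be detected in a regression on $r$ independent uniform predictors. The errors are stationary Gaussian, with long-memory parameter $\alpha\in(0,1)$ and an unknown short-memory spectral factor of known H\"older smoothness $\nu$. The regression function is bounded. Its components have Besov smoothness at least $1/2$ under the null hypothesis, and its interaction part has smoothness $s\ge0$ under the alternative. If $s>0$ or $\nu>1-\alpha$, the minimax squared separation rate for homoskedastic errors is
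\[
\min\left\{N^{-\frac{4s}{4s+r}},\ N^{-\frac{\nu-1+\alpha}{2\nu+1}}\right\}.
\]
For an unknown measurable scale function bounded away from zero and infinity, it is the larger of this quantity and $N^{-\alpha}$. Hence, when $\nu>1-\alpha$, additivity can be tested at a polynomial rate that is free of the dimension, with no smoothness of the alternative or of the scale. This is impossible when $\nu\le1-\alpha$, and it is also impossible for independent errors of unknown variance. The tests adapt to $\alpha$ on compact subsets of $(0,1)$. We also show that a confidence ball valid for all bounded regression functions can shrink at the additive estimation rate if and only if $\alpha\le(\nu-1)/(2\nu)$.

\medskip
\noindent{\bf Keywords and phrases:} additive model, minimax testing, random design, long memory, heteroskedasticity, curse of dimensionality

\noindent{\bf AMS Subject Classification:} 62G10, 62G08, 62G15, 62M15
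\end{abstract}

\section{Introduction}

Suppose that we observe $(\bt_1,y_1),\dots,(\bt_N,y_N)$, where
\begin{equation}\label{model}
y_i=U(\bt_i)+\sigma(\bt_i)\varepsilon_i,\qquad i=1,\dots,N.
\end{equation}
The points $\bt_i=(t_{1i},\dots,t_{ri})$, $r\ge2$, are i.i.d.\ uniform on $[0,1]^r$. Independent predictors with known densities are brought to this form by their distribution functions, a change that preserves additivity. The scale $\sigma$ is either (1) an unknown constant or (2) an unknown measurable function. The sequence $\{\varepsilon_i\}$ is centered, stationary, Gaussian and independent of the design, with
\begin{equation}\label{spec}
\Cov(\varepsilon_0,\varepsilon_k)=\frac1{2\pi}\int_{-\pi}^{\pi}\exp(\ii k\lambda)\varphi(\lambda)\,d\lambda,
\qquad \varphi(\lambda)=|2\sin(\lambda/2)|^{\alpha-1}\ell(\lambda).
\end{equation}
Here $\ell$ is unknown, positive and $\nu$-H\"older, so that $\Var(\sum_{i\le N}\varepsilon_i)\sim\pi_\alpha N^{2-\alpha}$ for some $\pi_\alpha>0$. Long memory corresponds to $0<\alpha<1$ and short memory to $\alpha=1$. We wish to decide whether
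\begin{equation}\label{add}
U(\bt)=\beta_o+\sum_{m=1}^r f_m(t_m),\qquad \int_0^1f_m=0 .
\end{equation}

The appeal of \eqref{add} is that it can be estimated at a univariate rate (Stone (1985)). Benhaddou and Liu (2022) studied its estimation under long memory, building on Yang (2001) and Kulik and Raimondo (2009); see also Efromovich (1999). For constant $\sigma$, and components of smoothness at least $\bar s\ge1/2$, their rate is
\begin{equation}\label{BL}
N^{-2\bar s/(2\bar s+1)}\vee N^{-\alpha}
\end{equation}
up to logarithms. This rate does not involve $r$, and long memory can only make it worse. It relies, however, on \eqref{add} being true. We ask how far the freedom from dimension extends when \eqref{add} has to be verified from the same data.

Tests of additivity and related specification tests have been studied for independent errors or white noise by, among others, Dette and von Lieres und Wilkau (2001), Guerre and Lavergne (2002), Abramovich, De Feis and Sapatinas (2009), and Ingster and Sapatinas (2009). The closest to our problem is Abramovich et al.\ (2009), who treat minimax testing of additivity in white noise. The squared separation rate there has the form $N^{-4s/(4s+r)}$, familiar from Ingster (1993), and it deteriorates quickly with $r$. If the error variance is known, the residual sum of squares gives the rate $N^{-1/2}$ without smoothness; see Li (1989), Guerre and Lavergne (2002) and Baraud (2004). If it is unknown, a rough signal can pass for noise, and estimating the variance is itself subject to the curse of dimensionality; see Aronow and Lopatto (2026) for recent bounds. Under long memory, Guo and Koul (2008) test the fit of a parametric heteroskedastic model. We know of no earlier minimax rate for testing additivity under long memory.

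A second line of work concerns a long-memory series observed in additive white noise: Sun and Phillips (2003), Hurvich, Moulines and Soulier (2005), and Frederiksen, Nielsen and Nielsen (2012). There the white noise is a nuisance in estimating the memory parameter, and it is fitted as an extra term of the spectrum near the origin. We borrow this idea. In our problem the white noise is the object of interest: since the design is i.i.d., whatever an additive fit misses appears in the residuals as white noise, however rough it is and whatever the value of $r$.

Our aim is to find the exact separation rate. Put
\begin{equation}\label{rate}
\omega_N=N^{-\frac{4s}{4s+r}},\qquad \theta=\frac{\nu-1+\alpha}{2\nu+1},\qquad
\rho_N=\begin{cases}\omega_N\wedge N^{-\theta},&0<\alpha<1,\\ \omega_N,&\alpha=1,\end{cases}
\end{equation}
where $s$ is the smoothness of the interaction. Under the boundedness and smoothness conditions A.1--A.5 below, and whenever $\rho_N\to0$, we show that the squared rate is $\rho_N$ in case (1) and $\rho_N\vee N^{-\alpha}$ in case (2). For $\nu>1-\alpha$ and large $r$, long memory therefore improves the minimax rate by a power of $N$. In case (2) a rough scale also adds white noise to the residuals. We remove it, without estimating $\sigma$, by comparing the mean absolute residual with the mean squared residual, as in the normality test of Geary (1935). The condition $\nu>1-\alpha$ holds for the ARFIMA errors simulated by Benhaddou and Liu (2022), but it is not among their assumptions. Our lower bounds show that it cannot be weakened. Finally, we determine when \eqref{BL} can be certified by a confidence ball that does not presuppose additivity.

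\section{Testing algorithm}

Let $\|\cdot\|$ be the norm of $L^2([0,1]^r)$, and let $U_k$, $k\in\mathbb Z^r$, be the Fourier coefficients of $U$. Let $\Lambda$ be the set of $k$ with at least two nonzero coordinates. The squared distance from $U$ to the additive functions is
\[
\Delta(U)=\sum_{k\in\Lambda}|U_k|^2 .
\]
The procedure uses the constants $A,B,\nu,s$ of the assumptions below, and an interval $[\alpha_0,\alpha_1]\subset(0,1)$ containing $\alpha$.

Put $n=\lfloor N/2\rfloor$. We first fit an additive function to the observations with $i>n$. Let $\widehat\beta_o$ be the mean of their responses, truncated to $[-A,A]$, and let
\[
\widetilde f(\bt)=\sum_{m=1}^r\ \sum_{1\le|k|\le\lceil\sqrt N\rceil}\widetilde f_{mk}\exp(2\pi\ii kt_m),\qquad
\widetilde f_{mk}=\frac1{N-n}\sum_{i>n}y_i\exp(-2\pi\ii kt_{mi}).
\]
Let $\widehat f$ be the $L^2$-projection of $\widetilde f$ on the closed convex set of additive functions with integral zero that are bounded in absolute value by $2A$. Set $\widehat U=\widehat\beta_o+\widehat f$.

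Next, form the residuals $e_i=y_i-\widehat U(\bt_i)$, $i\le n$, and their periodogram
\[
I_n(\lambda)=\frac1n\Big|\sum_{j\le n}e_j\exp(\ii j\lambda)\Big|^2 .
\]
Fix an even $C^\infty$ probability density $\kappa$ supported on $\{1\le|x|\le2\}$, and define
\[
Z_l=\int\kappa(x)I_n(x/L_l)\,dx,\qquad L_l=2^lN^{1/(2\nu+1)},\qquad l=0,1,\dots
\]
Let $\widehat\alpha$ be the point of $[\alpha_0,\alpha_1]$ nearest to $1-\log_2(Z_1/Z_0)$, and let $\widehat\theta$ be $\theta$ evaluated at $\widehat\alpha$. With $\zeta=\nu\wedge(1-\alpha_1)$, define $p_l$ and $S_N$ by
\begin{equation}\label{SN}
P(z)=\prod_{0\le j<\nu/2}\left(\frac{z-2^{1-\widehat\alpha-2j}}{1-2^{1-\widehat\alpha-2j}}\right)^{\lceil\nu/\zeta\rceil}=\sum_lp_lz^l,
\qquad S_N=\sum_lp_lZ_l .
\end{equation}
This is a Richardson extrapolation. It cancels the powers of $L_l$ produced by $\varphi$ and keeps the constant produced by white noise. Its denominators stay away from zero because $\alpha_1<1$. For non-constant $\sigma$ we use the corrected statistic
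\begin{equation}\label{Sstar}
S_N^*=S_N-\frac1n\sum_{i\le n}e_i^2+\frac\pi2\Big(\frac1n\sum_{i\le n}|e_i|\Big)^2 .
\end{equation}

Smooth interactions are detected by the classical quadratic statistic. With $D_N=\lceil N^{2/(4s+r)}\rceil$ and $\Lambda_N=\{k\in\Lambda:|k|_\infty\le D_N\}$, it is
\[
Q_N=\frac1{N(N-1)}\sum_{i\ne j}y_iy_j\sum_{k\in\Lambda_N}\exp\{2\pi\ii k\cdot(\bt_i-\bt_j)\}.
\]

We use the following conditions, in which $A>0$, $B\ge2$, $\nu>0$ and $s\ge0$.

\medskip
\noindent{\bf Assumption A.1.} $U$ is measurable and $\|U\|_\infty\le A$.

\noindent{\bf Assumption A.2.} $\ell$ is even and $2\pi$-periodic, $\ell\ge1/B$, and $\|\ell\|_{C^\nu}\le B$. Here, with $q=\lceil\nu\rceil-1$, the norm is $\max_{0\le j\le q}\|\ell^{(j)}\|_\infty$ plus the $(\nu-q)$-H\"older constant of $\ell^{(q)}$.

\noindent{\bf Assumption A.3} (null hypothesis){\bf.} $U$ has the form \eqref{add}, and the Fourier coefficients of each $f_m$ satisfy $\sum_{|k|>D}|f_{mk}|^2\le A^2/D$ for all integers $D\ge1$.

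\noindent{\bf Assumption A.4} (alternative){\bf.} $\sum_{k\in\Lambda,\,|k|_\infty>D}|U_k|^2\le A^2D^{-2s}$ for all integers $D\ge1$.

\noindent{\bf Assumption A.5.} $\sigma$ is measurable and $1/B\le\sigma\le B$.

\begin{remark}
A.3 and A.4 describe balls in the periodic Besov spaces $B^{1/2}_{2,\infty}$ and $B^s_{2,\infty}$. The first space contains the periodic $B^{\bar s}_{p,q}$ whenever $\bar s\ge\max\{1/p,1/2\}$, the range in Theorem 1 of Benhaddou and Liu (2022). For $s=0$, A.4 follows from A.1, so that it imposes no smoothness.
\end{remark}

For a test $\Psi$, a number $\rho>0$ and a set $\mathcal S$ of scale functions, define
\[
\mathcal E_{N,\alpha}(\Psi,\rho,\mathcal S)=\sup_{\rm A.3}\Pr(\Psi=1)+\sup_{{\rm A.4},\ \Delta(U)\ge\rho}\Pr(\Psi=0).
\]
Both suprema run over $U$ satisfying A.1, $\ell$ satisfying A.2 and $\sigma\in\mathcal S$. An empty supremum is zero. We write $\mathcal S_1$ for the class A.5 and $\mathcal S_0$ for its constant members.

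The notation $X_N=O_P(a_N)$ means that $\limsup_N\sup\Pr(|X_N|>Ca_N)\to0$ as $C\to\infty$. The supremum is over all $U,\ell,\sigma$ under consideration and all $\alpha\in[\alpha_0,\alpha_1]$. Convergence in probability is uniform in the same sense. The dimension $r$ is fixed, except in Section 5.

\section{Minimax rates and adaptivity: constant $\sigma$}

We begin with the lower bound, which holds even if $\sigma$ and $\alpha$ are known.

\begin{theorem}\label{T1}
Let $\alpha\in(0,1]$, $\nu>0$ and $s\ge0$. For every $\delta>0$ there is $c>0$ such that
\[
\liminf_{N\to\infty}\ \inf_\Psi\ \mathcal E_{N,\alpha}\Big(\Psi,\ c\Big(\rho_N\wedge\frac1{\ln N}\Big),\ \{1\}\Big)\ge1-\delta .
\]
\end{theorem}

\begin{remark}
The logarithm matters only if $s=0$ and either $\alpha=1$ or $\nu\le1-\alpha$. In those cases no polynomial rate is possible. For $\alpha=1$ the proof uses only i.i.d.\ errors with two different variances.
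\end{remark}

The next three lemmas assume A.1, A.2, A.5 and $\alpha\in[\alpha_0,\alpha_1]$. Bounds containing $\iota$ hold with $\iota=1$ on $\mathcal S_1$ and with $\iota=0$ on $\mathcal S_0$. We write $u=U-\widehat U$ and $\bar u=\int u$.

\begin{lemma}\label{L1}
One has $\|u\|_\infty\le4A$, $\|u-\bar u\|^2\ge\Delta(U)$ and $\EE\bar u^2\le CN^{-\alpha}$. If A.3 holds, then
\[
\EE\|u-\bar u\|^2\le C\big(rN^{-1/2}+\iota N^{-\alpha}\big).
\]
\end{lemma}

\begin{lemma}\label{L2}
One has $(\widehat\alpha-\alpha)\ln N\to0$ in probability. If $\sigma$ is constant, then
\[
S_N=\|u-\bar u\|^2+O_P(N^{-\theta}).
\]
\end{lemma}

\begin{lemma}\label{L3}
Let $\Delta_N=\sum_{k\in\Lambda_N}|U_k|^2$ and $w_N=\omega_N+\iota N^{-\alpha}$. Then
\[
Q_N=\Delta_N+O_P\big(\sqrt{\Delta_Nw_N}+w_N\big).
\]
This also holds for $\alpha=1$.
\end{lemma}

These bounds lead to the test
\begin{equation}\label{test0}
\Psi_0=\II\big(S_N>\gamma N^{-\widehat\theta}\ \text{ or }\ Q_N>\gamma\omega_N\big).
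\end{equation}
When $s=0$, the condition on $Q_N$ is omitted, both here and in \eqref{test1}.

\begin{theorem}\label{T2}
Let $0<\alpha_0\le\alpha_1<1$, $\nu>0$ and $s\ge0$. For every $\delta>0$ there are $\gamma$ and $C$ such that
\[
\limsup_{N\to\infty}\ \sup_{\alpha\in[\alpha_0,\alpha_1]}\mathcal E_{N,\alpha}(\Psi_0,\ C\rho_N,\ \mathcal S_0)\le\delta .
\]
\end{theorem}

\begin{remark}
If $s>0$ or $\nu>1-\alpha$, Theorems \ref{T1} and \ref{T2} match with no logarithmic gap, and ignorance of $\alpha$ costs nothing in the rate. For $\alpha=1$ and $s>0$, Lemma \ref{L3} shows that $Q_N$ alone attains the lower bound $\omega_N$. Long memory gives a strictly faster rate than short memory exactly when
\[
\nu>1-\alpha\qquad\text{and}\qquad r>\frac{4s(\nu+2-\alpha)}{\nu-1+\alpha}.
\]
As $\nu\to\infty$, the exponent $\theta$ tends to the known-variance value $1/2$.
\end{remark}

\begin{remark}
Adding white noise of variance $v$ to the errors changes $\ell$ into $\ell+v|2\sin(\lambda/2)|^{1-\alpha}$. The cusp at the origin is incompatible with A.2 exactly when $\alpha<1$ and $\nu>1-\alpha$. This is the source of the gain. It is lost if the errors may contain a separate white component of unknown variance.
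\end{remark}

\section{Minimax rates and adaptivity: non-constant $\sigma$}

Under heteroskedasticity long memory also does harm, because the sample mean of the errors produces a spurious multiple of $\sigma$ in the regression. One smooth known scale suffices for the lower bound. Let
\[
\sigma_*(\bt)=1+\tfrac12\cos(2\pi t_1)\cos(2\pi t_2).
\]

\begin{theorem}\label{T3}
Let $\alpha\in(0,1]$, $\nu>0$ and $s\ge0$. For every $\delta>0$ there is $c>0$ such that
\[
\liminf_{N\to\infty}\ \inf_\Psi\ \mathcal E_{N,\alpha}\Big(\Psi,\ c\Big[\Big(\rho_N\wedge\frac1{\ln N}\Big)\vee N^{-\alpha}\Big],\ \{\sigma_*\}\Big)\ge1-\delta .
\]
\end{theorem}

The following lemma shows that $S_N^*$ measures the loss of $\widehat U$ whatever the scale function. Put $\tau_N=N^{-\theta}+N^{-\alpha}$ and $\widehat\tau_N=N^{-\widehat\theta}+N^{-\widehat\alpha}$.

\begin{lemma}\label{L4}
Let A.1, A.2 and A.5 hold, with $\alpha\in[\alpha_0,\alpha_1]$. There are constants $c,C>0$ such that
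\[
c\|u\|^2-O_P(\tau_N)\le S_N^*\le C\|u\|^2+O_P(\tau_N).
\]
\end{lemma}

Accordingly, we take
\begin{equation}\label{test1}
\Psi_1=\II\big(S_N^*>\gamma\widehat\tau_N\ \text{ or }\ Q_N>\gamma(\omega_N+N^{-\widehat\alpha})\big).
\end{equation}

\begin{theorem}\label{T4}
Let $0<\alpha_0\le\alpha_1<1$, $\nu>0$ and $s\ge0$. For every $\delta>0$ there are $\gamma$ and $C$ such that
\[
\limsup_{N\to\infty}\ \sup_{\alpha\in[\alpha_0,\alpha_1]}\mathcal E_{N,\alpha}\big(\Psi_1,\ C(\rho_N\vee N^{-\alpha}),\ \mathcal S_1\big)\le\delta .
\]
\end{theorem}

\begin{remark}
For $\alpha<1$ the exponent is $\min\{\alpha,\max\{4s/(4s+r),\theta\}\}$, and all three phases occur. The table gives the exponents for $s=1$ and $\nu=2$; larger is better.
\begin{center}
\begin{tabular}{|l|ccccc|}
\hline
$\alpha$&$0.2$&$0.4$&$0.6$&$0.8$&$1$\\
\hline
$r=2$&$0.20$&$0.40$&$0.60$&$2/3$&$2/3$\\
$r=20$&$0.20$&$0.28$&$0.32$&$0.36$&$1/6$\\
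\hline
\end{tabular}
\end{center}
With twenty predictors, each of the four memory levels simulated by Benhaddou and Liu (2022) gives a faster rate than independent errors do.
\end{remark}

\section{A growing number of predictors, and confidence balls}

For $s=0$ the constants are also free of the dimension, so $r$ may grow as a power of $N$.

\begin{theorem}\label{T5}
Let $s=0$, $\nu>1-\alpha_0$ and $\alpha\in[\alpha_0,\alpha_1]\subset(0,1)$. Then Theorems \ref{T1}--\ref{T4} hold uniformly over $2\le r\le N^{1/2-\theta}$, with constants that do not depend on $r$.
\end{theorem}

We now return to estimation. We ask how small an error bound for an additive fit can be, if it must remain valid when the true function is not additive.

\begin{theorem}\label{T6}
(i) Let $\alpha\in(0,1)$ and $\sigma\equiv1$. Suppose that a data-dependent $L^2$-ball contains $U$ with probability at least $0.9$ for all $U$ and $\ell$ satisfying A.1 and A.2. Then, for some $c>0$ and all large $N$, there is an $\ell$ satisfying A.2 for which, at $U\equiv0$, its squared diameter is at least
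\[
c\Big[\Big(N^{-\theta}\wedge\frac1{\ln N}\Big)\vee N^{-\alpha}\Big]
\]
with probability at least $1/2$.

(ii) Let A.1, A.2 and A.5 hold, with $\alpha\in[\alpha_0,\alpha_1]\subset(0,1)$ and $2\le r\le N^{1/2-\theta}$. Put $\widehat R=\gamma\{(S_N^*)_++\widehat\tau_N\}$. For every $\delta>0$ there are $\gamma$ and $C$ such that, uniformly for large $N$,
\[
\Pr\big(\|\widehat U-U\|^2\le\widehat R\big)\ge1-\delta,
\]
and $\Pr(\widehat R\le C\tau_N)\ge1-\delta$ whenever A.3 also holds.
\end{theorem}

\begin{remark}
Since $\theta<1/2\le2\bar s/(2\bar s+1)$, such a ball can shrink at the rate \eqref{BL} on the additive class if and only if $\theta\ge\alpha$, that is,
\[
\alpha\le\frac{\nu-1}{2\nu}.
\]
In this range the rate of Benhaddou and Liu (2022) can be certified from the data without assuming additivity. Outside it, every valid ball is larger by a power of $N$.
\end{remark}

\begin{remark}
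Our results concern rates. The constants in \eqref{SN} have not been optimized, and they blow up as $\alpha_1\to1$. We do not claim adaptation to $\nu$ or $s$. The correction \eqref{Sstar} relies on the Gaussian law of the errors.
\end{remark}

\section{Proofs}

Throughout, $b=1-\alpha$, and $C$ is a constant that may change from line to line. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$, and $\one$ is the vector of ones. For an even integrable function $g$ on $[-\pi,\pi]$, extended periodically, let $\Sigma_n(g)$ be the $n\times n$ matrix with entries $(2\pi)^{-1}\int\exp\{\ii(j-k)\lambda\}g(\lambda)d\lambda$. The map $g\mapsto\Sigma_n(g)$ preserves order, and $\Sigma_n(1)=I$. Let $F_n$ be the Fej\'er kernel, normalized to have integral one. Then $F_n(\lambda)\le C\min\{n,1/(n\lambda^2)\}$ on $[-\pi,\pi]$, and hence
\begin{equation}\label{fejer}
\int_{-\pi}^\pi|\lambda|^aF_n(\lambda)\,d\lambda\le Cn^{-a},
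\end{equation}
uniformly for $a$ in compact subsets of $(-1,1)$. We first collect some standard facts.

\begin{lemma}\label{L5}
(i) If $S$ and $S'$ are positive definite, the total variation distance between $\mathcal N(0,S)$ and $\mathcal N(0,S')$ is at most $2\|H\|_F$, where $H=S^{-1/2}(S'-S)S^{-1/2}$.

(ii) One has
\[
\one^T\Sigma_n(g)\one=n\!\int gF_n,\quad
\tr[\Sigma_n(g)\Sigma_n(\tilde g)]=\frac n{2\pi}\int g\,(F_n*\tilde g),\quad
\|\Sigma_n(g)\|_F^2\le\frac n{2\pi}\int g^2 .
\]

(iii) If $g>0$ and $1/g$ is integrable, then $\Sigma_n(g)^{-1}\preceq\Sigma_n(1/g)$.
\end{lemma}

\noindent{\bf Proof.} In (i) we may assume that $\|H\|_F\le1/2$. If $\mu_j$ are the eigenvalues of $H$, the Kullback divergence is $\frac12\sum_j\{\mu_j-\ln(1+\mu_j)\}\le\frac12\|H\|_F^2$, and Pinsker's inequality applies. Part (ii) follows by summing along diagonals and using Parseval's identity. For (iii), the Cauchy--Schwarz inequality in the frequency domain gives $(x^Tz)^2\le x^T\Sigma_n(1/g)x\cdot z^T\Sigma_n(g)z$. Take $z=\Sigma_n(g)^{-1}x$. $\Box$

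\medskip
Since $\varphi(\lambda)\le C|\lambda|^{-b}$, Lemma \ref{L5}(ii) and \eqref{fejer} give, for every $k\ge1$,
\begin{equation}\label{mean}
\Var\Big(\frac1k\sum_{i\le k}\varepsilon_i\Big)\le Ck^{-\alpha}.
\end{equation}

\noindent{\bf Proof of Theorems \ref{T1} and \ref{T3}.} We disguise an interaction as white noise, and then disguise the white noise as a change of $\ell$. The first device is familiar from detection with unknown variance (Ingster, Tsybakov and Verzelen (2010)). The second modifies the spectrum near the origin, as in Giraitis, Robinson and Samarov (1997).

Let $\sigma$ be $1$ or $\sigma_*$, and write $D=D_N$. Let $\varphi_0(\lambda)=|2\sin(\lambda/2)|^{-b}\ge1/2$, which corresponds to $\ell\equiv1$. Put $v=c_0(\rho_N\wedge1/\ln N)$, with $c_0$ small.

{\it Step 1: a prior on the alternative.} Let $\mathcal K=\{D+1,\dots,2D\}^r$. With independent standard normal $z_k,z_k'$, put
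\[
G(\bt)=\sqrt{v/D^r}\sum_{k\in\mathcal K}\{z_k\cos(2\pi k\cdot\bt)+z_k'\sin(2\pi k\cdot\bt)\},\qquad U=\sigma G .
\]
Every frequency of $U$ satisfies $D\le|k_m|\le2D+1$ for all $m$, so $\Delta(U)=\|U\|^2$. Since $\|G\|^2/v\to1$ in probability and $1/2\le\sigma\le3/2$, we have $v/8\le\Delta(U)\le3v$ with probability tending to one. For small $c_0$ we have $3v\le A^2(2D)^{-2s}$, which then gives A.4.

By Bernstein's inequality for trigonometric polynomials, $\|G\|_\infty$ is at most twice the maximum of $|G|$ over a grid of $(CD)^r$ points. Each $G(\bt)$ is $\mathcal N(0,v)$, so $\|G\|_\infty\le C\sqrt{v\ln N}\le C\sqrt{c_0}$ with probability tending to one. This gives A.1. Thus the prior puts mass $1-o(1)$ on the alternative with $\rho=v/8$. Let $P_{\rm mix}$ be the law of the data under this prior, with $\ell\equiv1$.

{\it Step 2: the interaction resembles white noise.} The covariance of $G$ is $vR(\bt-\bt')$, where $R(\bt)=D^{-r}\sum_{k\in\mathcal K}\cos(2\pi k\cdot\bt)$. Note that $R(0)=1$ and $\int R^2=1/(2D^r)$. Under $P_{\rm mix}$, given the design, the vector $(y_i/\sigma(\bt_i))_{i\le N}$ is centered Gaussian with covariance
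\[
\Sigma_N(\varphi_0+v)+vE,\qquad E_{ij}=R(\bt_i-\bt_j)\II(i\ne j).
\]
Let $P_v$ be the law of the data when $U\equiv0$ and the errors have spectral density $\varphi_0+v$. Apply Lemma \ref{L5}(i) conditionally on the design, using $\Sigma_N(\varphi_0+v)\succeq I/2$. This yields
\[
\|P_{\rm mix}-P_v\|_{TV}\le4v\,\EE\|E\|_F\le4vND^{-r/2}\le4c_0 .
\]

{\it Step 3: the white noise resembles a change of $\ell$.} If $b=0$ or $\nu\le b$, the function $1+v|2\sin(\lambda/2)|^b$ satisfies A.2 for small $v$. Then $P_0=P_v$ belongs to the null hypothesis.

Suppose now that $\nu>b>0$. Put $h=N^{-1/(2\nu+1)}$, so that $v\le c_0h^{\nu-b}$. Let $\chi$ be an even $C^\infty$ function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. On $[-\pi,\pi]$ define $g(\lambda)=v\chi(\lambda/h)$ and $\varphi_1=\varphi_0+v-g\ge\varphi_0$. The short-memory factor of $\varphi_1$ is
\[
\ell_1(\lambda)=1+v\{1-\chi(\lambda/h)\}|2\sin(\lambda/2)|^b .
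\]
It is smooth and periodic, and $|(\ell_1-1)^{(j)}(\lambda)|\le C_jv(|\lambda|\vee h)^{b-j}$ on $[-\pi,\pi]$ for $j\ge0$. Let $q=\lceil\nu\rceil-1$. An increment of $\ell_1^{(q)}$ over a distance $x\le h$ is at most $Cvh^{b-q-1}x$. Over a distance $x>h$ it is at most $Cvh^{b-q}$ if $q\ge1$, and at most $Cvx^b$ if $q=0$. Each of these bounds is at most $Cvh^{b-\nu}x^{\nu-q}$. Hence $\|\ell_1-1\|_{C^\nu}\le Cc_0$, and $\ell_1$ satisfies A.2.

Let $P_0$ be the null law with $U\equiv0$ and $\ell=\ell_1$. The matrix
\[
H=\Sigma_N(\varphi_1)^{-1/2}\Sigma_N(g)\Sigma_N(\varphi_1)^{-1/2}
\]
is nonnegative definite, with operator norm at most $\sup(g/\varphi_1)\le v(2h)^b$. By \eqref{fejer}, $(F_N*\varphi_0^{-1})(\lambda)\le|\lambda|^b+CN^{-b}$. Lemma \ref{L5}(ii) and (iii) therefore give
\[
\tr H\le\tr[\Sigma_N(g)\Sigma_N(1/\varphi_0)]\le CNvh^{1+b}.
\]
So $\|H\|_F^2\le CNv^2h^{1+2b}\le Cc_0^2Nh^{2\nu+1}=Cc_0^2$, and $\|P_v-P_0\|_{TV}\le Cc_0$.

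In all cases, then,
\begin{equation}\label{TV}
\|P_{\rm mix}-P_0\|_{TV}\le Cc_0 .
\end{equation}
Every test has $\mathcal E_{N,\alpha}(\Psi,v/8,\{\sigma\})\ge1-Cc_0-o(1)$. This proves Theorem \ref{T1} and the first term in Theorem \ref{T3}.

{\it Step 4: the term $N^{-\alpha}$.} Keep $\ell\equiv1$, and compare $U\equiv0$ with $U=a\sigma$, where $a^2=c_0N^{-\alpha}$. The vector $(y_i/\sigma(\bt_i))_{i\le N}$ is shifted by $a\one$. The Kullback divergence is
\begin{equation}\label{KL}
\frac{a^2}2\one^T\Sigma_N(\varphi_0)^{-1}\one\le\frac{a^2N}2\int\frac{F_N}{\varphi_0}\le Ca^2N^\alpha=Cc_0 .
\end{equation}
For $\sigma=\sigma_*$ and large $N$, the function $a\sigma_*$ satisfies A.1 and A.4, and $\Delta(a\sigma_*)=a^2/16$. Pinsker's inequality completes the proof of Theorem \ref{T3}. $\Box$

\medskip
In the proofs of Lemmas \ref{L1}--\ref{L4} we assume that $\Var(\varepsilon_1)=1$. This variance is uniformly bounded away from zero and infinity, so absorbing its square root into $\sigma$ only enlarges $B$. We write $\bar\sigma=\int\sigma$.

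\medskip
\noindent{\bf Proof of Lemma \ref{L1}.} The first two claims hold because $\widehat U$ is additive and bounded by $3A$. Let $\varepsilon'$ be the mean of $\varepsilon_i$, $n<i\le N$. Given the errors, the observations are independent. The mean of $y_i$, $i>n$, has conditional expectation $\int U+\bar\sigma\varepsilon'$ and expected conditional variance at most $C/N$. Truncation reduces its error, so \eqref{mean} gives $\EE\bar u^2\le CN^{-\alpha}$.

Under A.3, $\widetilde f_{mk}$ has conditional expectation $f_{mk}+\varepsilon'\sigma_{mk}$, where $\sigma_{mk}=\int\sigma(\bt)\exp(-2\pi\ii kt_m)d\bt$. Its expected conditional variance is at most $C/N$. By Bessel's inequality, $\sum_m\sum_{k\ne0}|\sigma_{mk}|^2\le\iota B^2$. Adding the truncation bias, which is at most $rA^2N^{-1/2}$, we obtain
\[
\EE\|\widetilde f-(U-\beta_o)\|^2\le C(rN^{-1/2}+\iota N^{-\alpha}).
\]
The function $U-\beta_o$ lies in the convex set on which we project, so the same bound holds for $\widehat f$. Finally, $u-\bar u=U-\beta_o-\widehat f$. $\Box$

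\medskip
\noindent{\bf Proof of Lemma \ref{L2}.} Let $\mathcal G$ be generated by all the errors and by $\bt_i$, $i>n$. Then $u$ is $\mathcal G$-measurable, while $\bt_1,\dots,\bt_n$ are independent of $\mathcal G$. Write
\[
e_i=\mu_i+\xi_i,\qquad \mu_i=\bar u+\bar\sigma\varepsilon_i,\qquad
\xi_i=u(\bt_i)-\bar u+\{\sigma(\bt_i)-\bar\sigma\}\varepsilon_i .
\]
Given $\mathcal G$, the $\xi_i$ are independent and centered, and $|\xi_i|\le C(1+|\varepsilon_i|)$. Put $V_n=n^{-1}\sum_{i\le n}\xi_i^2$, which is $O_P(1)$.

Fix $l$ and write $L=L_l$. Then
\[
L^b\sqrt{L/n}\asymp L^{b-\nu}\asymp N^{-\theta},\qquad L^{1+b}/n\le CN^{-\theta}.
\]
Let $g_L(\lambda)=2\pi L\kappa(L\lambda)$ and $W=\Sigma_n(g_L)$, so that $Z_l=e^TWe/n$. We have $W_{jk}=w((j-k)/L)$, where $w$ is the Fourier transform of $\kappa$. Moreover $W\succeq0$, $W_{jj}=1$, $\|W\|_{op}\le CL$ and $\|W\|_F^2\le CnL$.

{\it Step 1: the Gaussian quadratic form.} Since $w$ decays faster than any power,
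\begin{equation}\label{leak0}
\|F_n*g_L-g_L\|_\infty\le\sum_k\frac{|k|}n|w(k/L)|\le\frac{CL^2}n .
\end{equation}
For $4/L\le|\lambda|\le\pi$ we have $g_L(\lambda)=0$ and $(F_n*g_L)(\lambda)\le C/(n\lambda^2)$. Splitting the integral at $|\lambda|=4/L$ gives
\begin{equation}\label{leak}
\int\varphi\,|F_n*g_L-g_L|\le CL^{1+b}/n .
\end{equation}
Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$. By Lemma \ref{L5}(ii) and \eqref{leak},
\[
\EE\,\varepsilon^TW\varepsilon/n=\int\kappa(x)\varphi(x/L)\,dx+O(N^{-\theta}).
\]
To bound the variance, let $\varphi^-=\varphi\,\II(|\lambda|<1/L)$. Then $0\le\varphi-\varphi^-\le CL^b$. Also $\varphi^-g_L=0$, so \eqref{leak} gives $\tr[W\Sigma_n(\varphi^-)]\le CL^{1+b}$. On nonnegative definite matrices the Frobenius norm is monotone and is at most the trace. Hence
\[
\|W^{1/2}\Sigma_n(\varphi)W^{1/2}\|_F\le CL^b\|W\|_F+CL^{1+b}\le CnN^{-\theta}.
\]
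The variance of $\varepsilon^TW\varepsilon$ is twice the square of the left side. Therefore
\begin{equation}\label{gauss}
\varepsilon^TW\varepsilon/n=\int\kappa(x)\varphi(x/L)\,dx+O_P(N^{-\theta})=O_P(L^b).
\end{equation}

{\it Step 2: the remaining terms.} By \eqref{leak0}, $\one^TW\one/n=(F_n*g_L)(0)\le CL^2/n$. Lemma \ref{L1} and $N^{-\alpha}\le CL^{-\alpha}$ then give $\bar u^2\one^TW\one/n=O_P(L^{1+b}/n)$. The Cauchy--Schwarz inequality for $W$, with \eqref{gauss}, gives $\bar u\,\one^TW\varepsilon/n=O_P(L^b\sqrt{L/n})$. No independence between $\bar u$ and $\varepsilon$ is needed here. Thus
\[
\mu^TW\mu/n=\bar\sigma^2\varepsilon^TW\varepsilon/n+O_P(N^{-\theta})=O_P(L^b).
\]
Let $Y=1+\max_{i\le n}\varepsilon_i^2$, which is $O_P(\ln N)$. Given $\mathcal G$, the variables $\mu^TW\xi/n$ and $n^{-1}\sum_{j\ne k}W_{jk}\xi_j\xi_k$ are centered. Their conditional variances are at most
\[
\frac{CY\|W\|_{op}\,\mu^TW\mu}{n^2}=O_P\Big(\frac{L^{1+b}\ln N}n\Big)
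\quad\text{and}\quad
\frac{CY^2\|W\|_F^2}{n^2}=O_P\Big(\frac{L\ln^2N}n\Big).
\]
Both are $O_P(L^{1+2b}/n)=O_P(N^{-2\theta})$, because $b\ge1-\alpha_1>0$. The diagonal part of $\xi^TW\xi/n$ is $V_n$. Consequently
\[
Z_l=V_n+\bar\sigma^2\int\kappa(x)\varphi(x/L_l)\,dx+O_P(N^{-\theta}).
\]

{\it Step 3: extrapolation.} The function $|\lambda|^b\varphi(\lambda)$ is even, has bounded $C^\nu$ norm on $[-1,1]$, and equals $\ell(0)$ at the origin. By Taylor's formula,
\begin{equation}\label{Zl}
Z_l=V_n+\sum_{0\le j<\nu/2}d_jL_l^{b-2j}+O_P(N^{-\theta}),
\end{equation}
where the $d_j$ are nonrandom and free of $l$, with $|d_j|\le C$ and $d_0\ge1/C$. In particular $Z_l=d_0L_l^b\{1+O_P(L_0^{-\zeta})\}$. Hence $\widehat\alpha-\alpha=O_P(L_0^{-\zeta})$, which proves the first claim.

The polynomial $P$ in \eqref{SN} has fixed degree and bounded coefficients, and $P(1)=1$. For each $j<\nu/2$ it has a zero of multiplicity $\lceil\nu/\zeta\rceil$ within $O_P(L_0^{-\zeta})$ of $2^{b-2j}$. So $P(2^{b-2j})=O_P(L_0^{-\nu})$. Summing \eqref{Zl} against $p_l$, we find, for every $\sigma\in\mathcal S_1$,
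\begin{equation}\label{SV}
S_N=V_n+\sum_jd_jL_0^{b-2j}P(2^{b-2j})+O_P(N^{-\theta})=V_n+O_P(N^{-\theta}).
\end{equation}
If $\sigma$ is constant, then $\xi_i=u(\bt_i)-\bar u$ and $V_n=\|u-\bar u\|^2+O_P(n^{-1/2})$. Since $\theta<1/2$, the second claim follows. $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{L3}.} Let the vector $\phi(\bt)$ list a real orthonormal basis of the trigonometric polynomials with frequencies in $\Lambda_N$. Put ${\bf a}=\int U\phi$ and ${\bf c}=\int\sigma\phi$. Then $|{\bf a}|^2=\Delta_N$ and $|{\bf c}|\le\iota B$. Given the errors, the vectors $y_i\phi(\bt_i)$ are independent, with means ${\bf m}_i={\bf a}+\varepsilon_i{\bf c}$ and covariance matrices at most $(A+B|\varepsilon_i|)^2I$. Writing $X_i=y_i\phi(\bt_i)-{\bf m}_i$, we have
\[
N(N-1)Q_N=\sum_{i\ne j}{\bf m}_i^T{\bf m}_j+2\sum_iX_i^T\sum_{j\ne i}{\bf m}_j+\sum_{i\ne j}X_i^TX_j .
\]
Divide each term by $N(N-1)$. By \eqref{mean}, the first becomes $\Delta_N+\iota\,O_P(\sqrt{\Delta_N}N^{-\alpha/2}+N^{-\alpha})$. By \eqref{mean} and Gaussian fourth moments, the second has mean square at most $C(\Delta_N+\iota N^{-\alpha})/N$. The third has mean square at most $C|\Lambda_N|/N^2\le C\omega_N^2$. Since $1/N\le\omega_N$, the lemma follows. The argument also applies when $\alpha=1$. $\Box$

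\medskip
\noindent{\bf Proof of Lemma \ref{L4}.} Keep the notation of the proof of Lemma \ref{L2}, and write $\langle x\rangle=n^{-1}\sum_{i\le n}x_i$. We have $\langle e^2\rangle=\langle\mu^2\rangle+V_n+2\langle\mu\xi\rangle$, and conditioning on $\mathcal G$ shows that $\langle\mu\xi\rangle=O_P(n^{-1/2})$. By \eqref{Sstar} and \eqref{SV}, the term $V_n$ cancels:
\begin{equation}\label{cancel}
S_N^*=\frac\pi2\langle|e|\rangle^2-\langle\mu^2\rangle+O_P(N^{-\theta}).
\end{equation}

Let $b'=\max\{b,(\nu+1)/(2\nu+1)\}$, which is bounded away from $1/2$ and from $1$. Split $\varphi$ at $|\lambda|=1/n$. Bounding the low-frequency part by its trace and the rest by Lemma \ref{L5}(ii), we get
\[
\frac{\|\Sigma_n(\varphi)\|_F}n\le Cn^{-\alpha}+C\Big(\frac1n\int_{1/n}^\pi\lambda^{-2b'}d\lambda\Big)^{1/2}\le Cn^{b'-1}\le C\tau_N .
\]
Suppose that $\psi(\varepsilon_1)$ is square integrable and orthogonal to $1$ and $\varepsilon_1$. Its Hermite expansion gives $|\Cov(\psi(\varepsilon_i),\psi(\varepsilon_j))|\le\Cov(\varepsilon_i,\varepsilon_j)^2\,\EE\psi^2(\varepsilon_1)$. Hence
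\begin{equation}\label{rank2}
\EE\langle\psi(\varepsilon)\rangle^2\le Cn^{2b'-2}\,\EE\psi^2(\varepsilon_1)\le C\tau_N^2\,\EE\psi^2(\varepsilon_1).
\end{equation}
Taking $\psi(x)=x^2-1$, and using \eqref{mean} and Lemma \ref{L1}, we obtain $\langle\varepsilon^2\rangle\to1$ in probability and
\begin{equation}\label{mu2}
\langle\mu^2\rangle=\bar u^2+2\bar u\bar\sigma\langle\varepsilon\rangle+\bar\sigma^2\langle\varepsilon^2\rangle=\bar\sigma^2+O_P(\tau_N).
\end{equation}

Let $M_n(x)=\langle|x+\varepsilon|\rangle$ and $M(x)=\EE|x+\varepsilon_1|$. Conditioning on $\mathcal G$ gives
\[
\langle|e|\rangle=\int\sigma M_n(u/\sigma)+O_P(n^{-1/2}),
\]
where $|u/\sigma|\le x_0=4AB$. Since $u$ depends on the errors, we need an expansion of $M_n$ that is uniform in $x$. Put $J_n(x)=M_n(x)-M(x)-M'(x)\langle\varepsilon\rangle$. This function is absolutely continuous, and almost everywhere
\[
J_n'(x)=\big\langle\operatorname{sign}(x+\varepsilon)-M'(x)-M''(x)\varepsilon\big\rangle .
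\]
Gaussian integration by parts gives $\EE\,\varepsilon_1|x+\varepsilon_1|=M'(x)$ and $\EE\,\varepsilon_1\operatorname{sign}(x+\varepsilon_1)=M''(x)$. So \eqref{rank2} applies to $J_n(0)$ and to each $J_n'(x)$, and
\[
\EE\sup_{|x|\le x_0}|J_n(x)|\le\EE|J_n(0)|+\int_{-x_0}^{x_0}\EE|J_n'(x)|\,dx\le C\tau_N .
\]
Therefore
\[
\langle|e|\rangle-\bar\sigma M(0)=\int\sigma\{M(u/\sigma)-M(0)\}+\langle\varepsilon\rangle\int\sigma M'(u/\sigma)+O_P(\tau_N).
\]
Now $M(0)=\sqrt{2/\pi}$, $M'(0)=0$, and $M''$ is twice the standard normal density. So the first integral lies between $c_1\|u\|^2$ and $C\|u\|^2$ for some $c_1>0$. Since $|M'(x)|\le|x|$, the second term is in absolute value at most
\[
|\langle\varepsilon\rangle|\,\|u\|\le\tfrac12c_1\|u\|^2+C\langle\varepsilon\rangle^2 .
\]
By \eqref{mean}, it follows that
\begin{equation}\label{abs}
\tfrac12c_1\|u\|^2-O_P(\tau_N)\le\langle|e|\rangle-\bar\sigma M(0)\le C\|u\|^2+O_P(\tau_N).
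\end{equation}
By \eqref{cancel} and \eqref{mu2},
\[
S_N^*=\frac\pi2\big\{\langle|e|\rangle-\bar\sigma M(0)\big\}\big\{\langle|e|\rangle+\bar\sigma M(0)\big\}+O_P(\tau_N).
\]
The second factor in braces is at least $M(0)/B$. It is at most $C$ with probability tending to one, because $\langle|e|\rangle\le4A+B\langle\varepsilon^2\rangle^{1/2}$. The lemma now follows from \eqref{abs}. $\Box$

\medskip
\noindent{\bf Proof of Theorems \ref{T2} and \ref{T4}.} Let $(T_N,\iota)$ be $(S_N,0)$ for Theorem \ref{T2} and $(S_N^*,1)$ for Theorem \ref{T4}. Put $x_N=N^{-\theta}+\iota N^{-\alpha}$. By Lemma \ref{L2}, with probability tending to one the thresholds in \eqref{test0} and \eqref{test1} are within a factor $2$ of $\gamma x_N$ and $\gamma w_N$.

Under A.3 we have $\Delta_N=0$, and $rN^{-1/2}\le N^{-\theta}$ for large $N$. Lemmas \ref{L1}--\ref{L4} give $T_N=O_P(x_N)$ and $Q_N=O_P(w_N)$. We can therefore fix $\gamma$ so that the probability of rejection is eventually at most $\delta/2$.

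Under A.4 we have $\Delta_N\ge\Delta(U)-A^2\omega_N$. The same lemmas, together with $xy\le(x^2+y^2)/2$ for the cross term in Lemma \ref{L3}, give
\[
T_N\ge c\Delta(U)-O_P(x_N),\qquad Q_N\ge\tfrac12\Delta(U)-O_P(w_N).
\]
Suppose that $\Delta(U)\ge C(x_N\wedge w_N)=C(\rho_N+\iota N^{-\alpha})$, with $C$ large. Then the statistic corresponding to the smaller of $x_N$ and $w_N$ eventually exceeds its threshold with probability at least $1-\delta/2$. If $s=0$ and $w_N<x_N$, the alternative is empty for $C>A^2$, so $Q_N$ is not needed. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{T5}.} The constants in the proofs of Lemmas \ref{L1}, \ref{L2} and \ref{L4} do not involve $r$. The dimension enters only through the term $rN^{-1/2}\le N^{-\theta}$ of Lemma \ref{L1}, and Lemma \ref{L3} is not used when $s=0$. This gives the upper bounds. For the lower bounds, apply the constructions above to the first two predictors. The other predictors are then independent of the rest of the data and carry no information. $\Box$

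\medskip
\noindent{\bf Proof of Theorem \ref{T6}.} We use the standard links between testing, loss estimation and confidence sets; see Robins and van der Vaart (2006).

(i) Take $P_0$ and $P_{\rm mix}$ from \eqref{TV}, with $s=0$ and $\sigma\equiv1$. Under $P_0$ the ball contains $0$ with probability at least $0.9$. Under $P_{\rm mix}$ it contains a function of squared norm at least $v/8$ with probability at least $0.9-o(1)$. So under $P_0$ both events occur with probability at least $0.8-Cc_0-o(1)$, which exceeds $1/2$ for small $c_0$ and large $N$. When both occur, the squared diameter is at least $v/8$. The same argument for $U\equiv0$ and $U\equiv a$, with \eqref{KL} in place of \eqref{TV}, gives the bound $c_0N^{-\alpha}$. For each $N$, use whichever construction gives the larger bound.

(ii) Lemma \ref{L4} gives $\|u\|^2\le C(S_N^*)_++O_P(\tau_N)$, and Lemma \ref{L2} gives $\widehat\tau_N/\tau_N\to1$ in probability. Coverage follows for large $\gamma$. Under A.3, Lemmas \ref{L1} and \ref{L4} give $S_N^*=O_P(\tau_N)$, and hence $\widehat R=O_P(\tau_N)$. $\Box$

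\end{document}
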